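\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\title{An Exact Criterion for Strong Secrecy over Two-User Gaussian Multiple-Access Wiretap Channels with a Single-Antenna Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a two-user Gaussian multiple-access wiretap channel (MAC-WT) with fixed gains and a single-antenna receiver supports secret communication. The users and the eavesdropper may have any number of antennas. Under any positive average power limits, a user has a positive strongly secure rate if and only if the eavesdropper can synthesize neither the receiver's signal nor that signal with the other user switched off. The proof combines two non-Gaussian signalling schemes and covers channels on which Gaussian jamming fails. The criterion comes with a rate bound, which is the exact high-power secrecy capacity of the user under an explicit determinant condition. For multi-antenna receivers and for finite intersymbol interference, the criterion is correct to within 3~dB. When the number of users is unbounded, recognizing zero secrecy capacity is NP-hard.
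\end{abstract}

\section{Introduction}

In the MAC-WT, independent users transmit to one receiver while an eavesdropper listens. Before any question about rates comes the question of whether a secret can be sent at all. For one user, the answer follows from the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}: secrecy is possible unless the eavesdropper's channel is less noisy than the main channel. For Gaussian channels with main gain matrix $A$ and eavesdropper gain matrix $G$, the exceptional case is $A\T A\preceq G\T G$ \cite{KW}, \cite{OH}. With two users the question changes, because one user can jam on behalf of the other, as Tekin and Yener showed \cite{TY}.

Yassaee and Aref \cite{YA} derived a strongly secure rate region for the discrete memoryless MAC-WT. Athanasakos and Kalouptsidis \cite{AK} used information-spectrum methods to treat continuous alphabets and memory. Such regions involve arbitrary input distributions, so it is hard to tell when they contain a nonzero point. For single-antenna Gaussian channels with a helper, Tang et al.\ \cite{Tang} gave upper bounds and sufficient conditions for a positive rate. He and Yener \cite{HY} and Xie and Ulukus \cite{XU} obtained positive secure degrees of freedom with structured signals, and multi-antenna versions appear in \cite{Li}, \cite{MU}. Degrees of freedom do not settle the question once the eavesdropper can separate all transmit antennas, since secrecy rates are then bounded in the power. To our knowledge, no necessary and sufficient condition was known in this regime.

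Here we give such a condition for two users and a single-antenna receiver. The eavesdropper has two evident ways to defeat user~1. She may reproduce the receiver's signal. Or she may reproduce it without user~2, and then add a codeword of user~2 that she draws herself. We prove that there is no third way. It is enough for the users to know that her gains lie in a compact set on which both attacks are unavailable. We also obtain an exact high-power capacity on an explicit set of channels, and partial extensions to more receive antennas, to memory and to more users.

Our converse is related to the Sato-type and one-sided bounds of \cite{Tang}. One signalling scheme uses the damping of Fourier coefficients by Gaussian noise, which underlies the flatness factor of \cite{Ling}, together with artificial noise \cite{GN}. The other uses rare large pulses, as in the theory of capacity per unit cost \cite{Verdu}, \cite{ElHalabi}. Abbe and Zheng \cite{AZ} used perturbations of Gaussian inputs to improve rates in other networks.

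Section II sets up the model. Section III states the main theorems and proves them through a converse, a reliability analysis and a secrecy analysis. Section IV contains the extensions, and Section V lists what remains open.

\textit{Notation:} Bold letters denote blocks of channel uses, and logarithms are natural. We write $H$ for entropy, $h$ for differential entropy and $h_2$ for binary entropy. The variational distance is $V(P,Q)=2\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$, and $\preceq$ is the positive semidefinite order.

\section{Gaussian multiple access wiretap channel and coding scheme}

User $k$ has a real input vector $X_k$, and $X$ is the column obtained by stacking $X_1$ and $X_2$. The receiver and the eavesdropper observe
\begin{equation*}
Y=A_1X_1+A_2X_2+N,\qquad Z=GX+N'.
\end{equation*}
The noises are standard Gaussian and independent across channel uses. When the receiver has one antenna, we write $A_1,A_2$ as rows $a_1,a_2$. The matrix $G$ is constant in time and known to the eavesdropper. The other terminals know $A_1,A_2$ and a nonempty compact set $\mathcal G$ containing $G$. The usual model is $\mathcal G=\{G\}$.

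Fix power limits $P_1,P_2>0$. A code $\mathcal C_n$ of rates $(R_1,R_2)$ has the following parts:
\begin{itemize}
\item independent messages $M_k$, uniform on sets $\mathcal M_k$ of size $\lceil e^{nR_k}\rceil$;
\item two stochastic encoders with independent private randomness, whose codewords satisfy $\|\mathbf X_k\|^2\le nP_k$;
\item a decoder that estimates $(M_1,M_2)$ from $\mathbf Y$.
\end{itemize}
As in \cite{Tang}, and unlike \cite{AK}, the receiver need not recover the private randomness. Let $P_e(\mathcal C_n)$ be the average error probability. As in \cite{AK}, \cite{BL}, we measure strong secrecy by the variational distance:
\begin{equation*}
\mathcal L(\mathcal C_n)=\sup_{G\in\mathcal G}V(p_{M_1M_2\mathbf Z},\,p_{M_1M_2}p_{\mathbf Z}).
\end{equation*}
A rate pair is achievable if some sequence of codes has $P_e\to0$ and $\mathcal L\to0$. The secrecy capacity $C_k$ of user $k$ is the supremum of $R_k$ over achievable pairs. By symmetry it suffices to study $C_1$. The definitions extend directly to $K$ users.

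\section{Feasibility of secrecy over the MAC-WT}

\subsection{Synthesis by the eavesdropper}

Suppose that $F\T F\preceq G\T G$. Then $Gx\mapsto Fx$ is a well-defined contraction, so $F=DG$ for a matrix $D$ of norm at most one. By adding independent Gaussian noise of covariance $I-DD\T$ to $DZ$, the eavesdropper obtains $FX$ plus standard Gaussian noise. We say that she \emph{synthesizes} this signal.

For a row vector $c$, define
\begin{equation}\label{nu}
\nu_G(c)=\sup_x\{2cx-\|Gx\|^2\}\in[0,\infty].
\end{equation}
This function is convex and lower semicontinuous. Optimizing the scale of $x$ shows that, for $s>0$,
\begin{equation}\label{order}
\nu_G(c)\le s\iff c\T c\preceq sG\T G .
\end{equation}
Thus $\nu_G(c)$ is the least noise variance with which she can obtain $cX$ in this way. For a single-antenna receiver, put
\begin{equation*}
c_t=(a_1,ta_2),\qquad \kappa_G=\min\{\nu_G(c_0),\nu_G(c_1)\}.
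\end{equation*}

If $G$ has full column rank, then $Z$ is equivalent to its sufficient statistic $X+W$. Here $W=(W_1,W_2)$ is Gaussian with covariance $\Sigma=(G\T G)^{-1}$, and $\nu_G(c)=c\Sigma c\T=\Var(cW)$. In this case let $\Delta_G$ be the determinant of the covariance matrix of $(a_1W_1,a_2W_2)$.

\begin{theorem}\label{main}
Consider two users and a single-antenna receiver. For all $P_1,P_2>0$,
\begin{equation*}
C_1>0\iff \kappa_G>1\ \text{ for every }G\in\mathcal G .
\end{equation*}
\end{theorem}

\begin{theorem}\label{rate}
In the same setting, let $\mathcal G=\{G\}$. Then
\begin{equation}\label{bound}
C_1\le\tfrac12\log\max\{1,\kappa_G\}.
\end{equation}
If $G$ has full column rank and $\kappa_G^2\le\Delta_G$, then $C_1$ tends to the right-hand side as $P_1,P_2\to\infty$.
\end{theorem}

\textit{Remark 1:} For a known $G$, the secrecy capacity region is therefore $\{(0,0)\}$ exactly when $\nu_G(a_1,a_2)\le1$, or when both $\nu_G(a_1,0)\le1$ and $\nu_G(0,a_2)\le1$. By time sharing, it has nonempty interior exactly when all three numbers exceed one.

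\textit{Remark 2:} Gaussian jamming does not attain the criterion. Suppose that $\mathbf X_2$ is a centered Gaussian vector and that $\nu_G(c_t)\le1$ for some $t\in[-1,1]$. The eavesdropper synthesizes $c_t\mathbf X+\mathbf N$ and adds an independent copy of $\sqrt{1-t^2}\,a_2\mathbf X_2$. This reproduces the law of $\mathbf Y$ given $\mathbf X_1$. For example, let $g\ge1$ and
\begin{align*}
Y&=X_1+X_2+N,\\
Z&=(X_1+\tfrac12X_2+N_1',\ gX_2+N_2').
\end{align*}
Then $\nu_G(c_t)=1+(t-\frac12)^2/g^2$, so the attack works with $t=\frac12$. Also $I(X_2;Y|X_1)\le I(X_2;Z|X_1)$, so the sum-rate bound of \cite{AK} is nonpositive for all i.i.d.\ Gaussian inputs. Yet $\kappa_G=1+1/(4g^2)>1$. Secrecy is possible for every finite $g$, however well the eavesdropper hears the jammer.

\textit{Remark 3:} The determinant condition holds on a set with nonempty interior. If $a_1=a_2=1$ and $\Sigma=\left(\begin{smallmatrix}4&4\\4&9\end{smallmatrix}\right)$, then $\kappa_G=4$ and $\Delta_G=20$. The high-power capacity is $\frac12\log4$, against $\frac12\log\frac{20}{9}$ when user~2 is silent.

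We first prove the converse. We then construct two signalling schemes and bound the information that each gives to the receiver and to the eavesdropper. Two standard tools are needed.

\begin{lemma}\label{cont}
Let $U,U'$ take values in a finite set $\mathcal U$. If the laws of $(U,B)$ and $(U',B')$ are at variational distance $2\eta$, then
\begin{equation*}
|H(U|B)-H(U'|B')|\le\eta\log|\mathcal U|+h_2(\eta).
\end{equation*}
\end{lemma}
\begin{proof}
Couple the pairs so that they differ with probability $\eta$, and let $E$ indicate this event. Then $H(U|B)$ is at most $h_2(\eta)+\eta\log|\mathcal U|+(1-\eta)H(U'|B',E=0)$. The last term is at most $H(U'|B')$. Now exchange the pairs.
\end{proof}

\begin{lemma}\label{code}
Let $\mathcal G=\{G\}$. Consider bounded random inputs over $\ell$ channel uses and a finite-valued $U$. Suppose that $(U,\mathbf X_1)$ and the inputs of the other users are mutually independent, and that
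$\rho=[I(U;\mathbf Y)-I(U;\mathbf Z)]/\ell$ is positive.
Then $C_1>0$ for all positive powers, and $C_1\ge\rho$ for all large enough powers.
\end{lemma}
\begin{proof}
On a memoryless wiretap channel with finite input $U$, every rate below $I(U;\mathbf Y)-I(U;\mathbf Z)$ is achievable with vanishing error and variational leakage \cite{Hayashi}, \cite{BL}. Apply this to the channel $U\to(\mathbf Y,\mathbf Z)$, with all inputs drawn afresh in each block. The inputs are bounded, so large power limits are met. Smaller limits are met by staying silent for a fixed fraction of the time.
\end{proof}

\subsection{Converse}

\begin{lemma}\label{conv}
For any number of receive antennas, put $F_t=[A_1\ \ tA_2]$. If $F_t\T F_t\preceq G\T G$ for some $t\in\{0,1\}$ and $G\in\mathcal G$, then every code satisfies
\begin{equation*}
P_e+\tfrac12\mathcal L\ge1-1/|\mathcal M_1|.
\end{equation*}
In particular, $C_1=0$.
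\end{lemma}
\begin{proof}
The eavesdropper synthesizes $F_t\mathbf X+\mathbf N$. If $t=0$, she adds $A_2\tilde{\mathbf X}_2$, where $\tilde{\mathbf X}_2$ is an independent copy of $\mathbf X_2$. Since $\mathbf X_2$ is independent of $(M_1,\mathbf X_1)$, the result has the same joint law with $M_1$ as $\mathbf Y$ has. Running the decoder, she finds $M_1$ with probability at least $1-P_e$. Under $p_{M_1}p_{\mathbf Z}$ this probability would be at most $1/|\mathcal M_1|$, and the two probabilities differ by at most $\mathcal L/2$.
\end{proof}

This proves necessity in Theorem~\ref{main}, and \eqref{bound} when $\kappa_G\le1$. Now let $1<\kappa=\kappa_G<\infty$. The same attack, applied to $c_t/\sqrt\kappa$ and rescaled, reproduces the joint law of $M_1$ and $\mathbf Y'=\mathbf Y+\mathbf N''$, where $\mathbf N''$ is white Gaussian noise of variance $\kappa-1$. Lemma~\ref{cont} gives $I(M_1;\mathbf Y')\le\frac12\mathcal L\log|\mathcal M_1|+\log2$. Moreover,
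\begin{align*}
I(M_1;\mathbf Y|\mathbf Y')&\le I(\mathbf X;\mathbf Y|\mathbf Y')\\
&\le h(\mathbf N'')-h(\mathbf N|\mathbf N+\mathbf N'')=\tfrac n2\log\kappa .
\end{align*}
With Fano's inequality we obtain
\begin{equation*}
(1-P_e-\tfrac12\mathcal L)\log|\mathcal M_1|\le\tfrac n2\log\kappa+2\log2,
\end{equation*}
which proves \eqref{bound}.

\subsection{Reliability analysis}

Fix one $G$ of full column rank, write $\nu=\nu_G$, and assume $a_1\neq0$. Choose a basis of each user's input space in which $a_kX_k$ is the first coordinate whenever $a_k\ne0$. This affects neither the values $\nu(c_t)$ nor the boundedness of inputs.

\textit{Spreading:} Let $\tau>0$, and let $T$ be an input with all coordinates in $[0,\tau)$. To \emph{spread} it, the users send $X=T+\tau J$, where the coordinates of $J$ are private, independent and uniform on $\{1,\dots,L\}$. Note that $Y\bmod\tau$ does not depend on $J$.

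\textit{Periodic scheme:} We allow $K$ users here, for later use. Let $\omega=2\pi/\tau$, and let $U$ be uniform on $\{-1,1\}$. Relative to the uniform law on its cube, $T_1$ has conditional density
\begin{equation*}
1+U\cos(\omega a_1T_1).
\end{equation*}
For $k\ge2$, the density of $T_k$ is $1+\cos(\omega a_kT_k)$ if $a_k\neq0$, and is $1$ otherwise. All users spread their inputs.

\textit{Pulse scheme:} This scheme is for two users. Let $c_*$ minimize $\nu$ on the segment $\{c_t:0\le t\le1\}$. Put $\theta=\nu(c_*)>0$ and $x=(x_1,x_2)=\Sigma c_*\T$. Since $c_*$ is the point of the segment nearest to the origin in the inner product defined by $\Sigma$,
\begin{equation}\label{proj}
c_0x\ge\theta,\qquad c_1x\ge\theta,\qquad\|Gx\|^2=\theta .
\end{equation}
Fix $\gamma>0$ and $0<q<1$. User~1 sends $U\gamma x_1$, where $U\in\{0,1\}$. User~2 sends $0$ with probability $q$ and $\gamma x_2$ otherwise. Let $Q^Y_u$ and $Q^Z_u$ be the laws of $Y$ and $Z$ given $U=u$.

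\begin{lemma}\label{rel}
In the periodic scheme, for every $L$,
\begin{equation}\label{rel1}
I(U;Y)\ge\tfrac12\,4^{-K}e^{-\omega^2}.
\end{equation}
In the pulse scheme,
\begin{equation}\label{rel2}
\liminf_{\gamma\to\infty}\frac{2}{\gamma^2}D(Q^Y_1\|Q^Y_0)\ge(1-q)\theta^2 .
\end{equation}
\end{lemma}
\begin{proof}
In the periodic scheme, $E[e^{i\omega a_1X_1}|U]=U/2$, and $E[e^{i\omega a_kX_k}]\in\{\frac12,1\}$ for $k\ge2$. Hence
\begin{equation*}
E[U\cos\omega Y]\ge2^{-K}e^{-\omega^2/2}.
\end{equation*}
This expectation vanishes under $p_Up_Y$, so it is at most $V(p_{UY},p_Up_Y)$. Pinsker's inequality gives \eqref{rel1}.

In the pulse scheme, let $\mathcal A=\{Y\ge\gamma c_1x-\sqrt\gamma\}$. Then $Q^Y_1(\mathcal A)\ge1-q-o(1)$. Given $U=0$, the noiseless received signal is $0$ or $\gamma(c_1x-c_0x)$. By \eqref{proj}, both values are at most $\gamma c_1x-\gamma\theta$. Thus, for large $\gamma$,
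\begin{equation*}
Q^Y_0(\mathcal A)\le e^{-(\gamma\theta-\sqrt\gamma)^2/2}.
\end{equation*}
Data processing gives
\begin{equation*}
D(Q^Y_1\|Q^Y_0)\ge-Q^Y_1(\mathcal A)\log Q^Y_0(\mathcal A)-\log2,
\end{equation*}
and \eqref{rel2} follows.
\end{proof}

\subsection{Secrecy analysis}

Spreading reduces the eavesdropper's observation to its value modulo $\tau$.

\begin{lemma}\label{fold}
Fix a blocklength and the law of $(U,\mathbf T)$, with $U$ finite-valued. Let $\bar{\mathbf Z}=(\mathbf T+\mathbf W)\bmod\tau$. If the inputs are spread, then $I(U;\mathbf Z)\to I(U;\bar{\mathbf Z})$ as $L\to\infty$.
\end{lemma}
\begin{proof}
Write $\mathbf T+\mathbf W=\bar{\mathbf Z}+\tau\mathbf B$ with $\mathbf B$ an integer vector. Then $\mathbf Z$ is equivalent to $(\bar{\mathbf Z},\mathbf B+\mathbf J)$, and $\mathbf J$ is independent of $(U,\bar{\mathbf Z},\mathbf B)$. The laws of $(U,\bar{\mathbf Z},\mathbf B+\mathbf J)$ and $(U,\bar{\mathbf Z},\mathbf J)$ are at distance at most $2E\|\mathbf B\|_1/L$. Apply Lemma~\ref{cont}.
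\end{proof}

For $K$ users and $t=(t_2,\dots,t_K)$, put
\begin{equation*}
c_t=(a_1,t_2a_2,\dots,t_Ka_K),\qquad
\alpha=\min_{t\in\{-1,0,1\}^{K-1}}\nu(c_t).
\end{equation*}

\begin{lemma}\label{sec}
In the periodic scheme, for all large $\omega$,
\begin{equation}\label{sec1}
I(U;\bar Z)\le4^Ke^{-\alpha\omega^2}.
\end{equation}
In the pulse scheme, with $\theta'=\|G(x_1,0)\|^2$,
\begin{equation}\label{sec2}
D(Q^Z_1\|Q^Z_0)\le\log\frac1q+\frac{\gamma^2}{2}\big[(1-q)\theta+q\theta'\big].
\end{equation}
\end{lemma}
\begin{proof}
Expand the conditional density of $T$ in characters $e^{i\omega cT}$ of the torus. The part multiplied by $U$ involves only $c=\pm c_t$ with $t\in\{-1,0,1\}^{K-1}$. The remaining part has constant term $1$. In each part the coefficients are nonnegative and sum to at most $2^{K-1}$, and the rows $c$ do not depend on $\omega$.

Adding $W$ multiplies the coefficient of $c$ by $e^{-\omega^2\nu(c)/2}$. So $\bar Z$ has conditional density $f_0+Uf_1$ relative to the uniform law, where
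\begin{equation*}
|f_1|\le2^{K-1}e^{-\alpha\omega^2/2}.
\end{equation*}
Since $\nu(c)>0$ for $c\ne0$, we have $f_0\ge\frac12$ everywhere once $\omega$ is large. The marginal density of $\bar Z$ is $f_0$. Bounding relative entropy by the $\chi^2$-divergence gives $I(U;\bar Z)\le\sup(f_1^2/f_0)$, which implies \eqref{sec1}.

For the pulse scheme, let $Q$ be the law of $N'$. We have $Q^Z_0\ge qQ$, since given $U=0$ both users are silent with probability at least $q$. Hence
\begin{equation*}
D(Q^Z_1\|Q^Z_0)\le\log(1/q)+D(Q^Z_1\|Q).
\end{equation*}
The law $Q^Z_1$ is a mixture of $Q$ shifted by $\gamma Gx$ and by $\gamma G(x_1,0)$, with weights $1-q$ and $q$. Convexity and \eqref{proj} give \eqref{sec2}.
\end{proof}

We can now compare the two observers.

\begin{lemma}\label{two}
Let $\mathcal G=\{G\}$, with $G$ of full column rank. Then $C_1>0$ if $\alpha>1$. For two users, $C_1>0$ also if $\theta>1$.
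\end{lemma}
\begin{proof}
If $\alpha>1$, then \eqref{rel1} exceeds \eqref{sec1} for large $\omega$. Fix such an $\omega$, take $L$ large in Lemma~\ref{fold}, and apply Lemma~\ref{code}.

If $\theta>1$, then $\theta^2>\theta$. By \eqref{rel2} and \eqref{sec2}, taking $q$ small and then $\gamma$ large gives $D(Q^Y_1\|Q^Y_0)>D(Q^Z_1\|Q^Z_0)$. Let $U=1$ with probability $\eta$. Then
\begin{align*}
I(U;Z)&\le\eta D(Q^Z_1\|Q^Z_0),\\
I(U;Y)&\ge\eta D\big(Q^Y_1\,\|\,(1-\eta)Q^Y_0+\eta Q^Y_1\big).
\end{align*}
Relative entropy is lower semicontinuous, so $I(U;Y)>I(U;Z)$ for small $\eta>0$. Apply Lemma~\ref{code} again.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Take $G\in\mathcal G$, and let $G_\epsilon$ be $G$ stacked on $\sqrt\epsilon I$. This matrix has full column rank. By \eqref{nu}, $\nu_{G_\epsilon}(c)$ increases to $\nu_G(c)$ as $\epsilon\downarrow0$. Fix $\epsilon>0$ so that $\nu=\nu_{G_\epsilon}$ satisfies $\nu(c_0)>1$ and $\nu(c_1)>1$.

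One of the two schemes now applies. If $\nu(c_t)>1$ for all $t\in[0,1]$, then $\theta>1$. Otherwise $\nu(c_t)\le1$ for some $t\in(0,1)$. The point $c_0$ lies between $c_{-1}$ and this $c_t$, so convexity forces $\nu(c_{-1})>1$, and then $\alpha>1$. In either case Lemma~\ref{two} gives codes of positive rate that are secure against $G_\epsilon$.

An eavesdropper with gain $G_\epsilon$ can synthesize the observation of any $\tilde G$ with $\tilde G\T\tilde G\prec G\T G+\epsilon I$. These matrices form an open neighborhood of $G$. Finitely many such neighborhoods, say $m$, cover $\mathcal G$. Choose the corresponding $m$ code sequences with a common positive rate, and regard their message set as a cyclic group. User~1 writes $M_1=S_1+\dots+S_m$ with independent uniform shares, and sends $S_j$ with code $j$ in the $j$th time segment. The rate stays positive and the error probability vanishes.

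Suppose that the actual eavesdropper lies in neighborhood $j$. Let $\mathbf Z_j$ be the observation of the $j$th strengthened eavesdropper in segment $j$. The entire actual observation can be generated from $(\mathbf Z_j,(S_i)_{i\ne j})$. Replace $(S_j,\mathbf Z_j)$ by an independent pair with the same marginals. This makes $M_1$ independent of $(\mathbf Z_j,(S_i)_{i\ne j})$ without changing the law of either. It moves the joint law by at most the leakage of code $j$. Hence $\mathcal L\to0$.
\end{proof}

\subsection{The high-power limit}

It remains to prove that \eqref{bound} is approached when $1<\kappa\le\sqrt\Delta$, where $\kappa=\kappa_G$ and $\Delta=\Delta_G$. We use structured jamming as in \cite{HY}, with a common parity-check matrix as in \cite{KM}. Put $N_k=a_kW_k$, and choose $t\in\{0,1\}$ with $\Var(N_1+tN_2)=\kappa$. Then $\Var(N_2|N_1+tN_2)=\Delta/\kappa\ge\kappa$.

\textit{Modulation:} Take $\delta>0$, a prime $p$, and $\tau=p\delta$. To send $u_k\in\{0,\dots,p-1\}$, user $k$ sets the first coordinate of $T_k$ to $\delta(u_k+D_k)$, with $D_k$ uniform on $[0,1)$. The other coordinates are independent and uniform on $[0,\tau)$, and the input is spread. Let $E_k$ and $\Phi_k$ be the integer and fractional parts of $D_k+N_k/\delta$. Write $E=(E_1,E_2)$ and $\Phi=(\Phi_1,\Phi_2)$. Apart from independent uniform coordinates, $\bar Z$ is equivalent to
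\begin{equation*}
(u_1+E_1\bmod p,\ \ u_2+E_2\bmod p,\ \ \Phi).
\end{equation*}
The receiver obtains $u_1+u_2+E_0\bmod p$ from $\lfloor Y/\delta\rfloor$, where $E_0=\lfloor D_1+D_2+N/\delta\rfloor$.

\textit{Noise entropies:} Let $\lambda(v)=\frac12\log(2\pi ev/\delta^2)$, and fix $\epsilon>0$. An integer variable that can be estimated with mean square error $s$ has conditional entropy at most $\frac12\log(2\pi e(s+\frac1{12}))$. Our rounding errors are bounded, so for small $\delta$,
\begin{align*}
H(E_0)&\le\lambda(1)+\epsilon,\\
H(E_1+tE_2)&\le\lambda(\kappa)+\epsilon,\\
H(E_2|E_1+tE_2)&\le\lambda(\Delta/\kappa)+\epsilon .
\end{align*}
Since $h(\Phi)\le0$, we also have
\begin{equation*}
H(E|\Phi)\ge h(N_1/\delta,N_2/\delta)=\lambda(\kappa)+\lambda(\Delta/\kappa).
\end{equation*}
It follows that $H(E_1+tE_2|\Phi)\ge\lambda(\kappa)-\epsilon$.

As $H(E)$ is finite, reduction modulo a large enough $p$ lowers these last two conditional entropies by less than $\epsilon$. Fix such a $p$, and work in $\mathbb F_p$ from now on. Put $\mu=\lambda(\kappa)-2\epsilon$, which exceeds $2\epsilon$ for small $\delta$. For every nonzero column $b\in\mathbb F_p^2$,
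\begin{equation}\label{ent}
H(Eb|\Phi)\ge\mu,\qquad H(E|\Phi)\ge2\mu .
\end{equation}
We have already shown this for $b$ proportional to $(1,t)\T$. For any other $b$, the pair $(Eb,E_1+tE_2)$ determines $E$, so $H(Eb|\Phi)\ge\lambda(\Delta/\kappa)-2\epsilon\ge\mu$.

\textit{Parity checks:} We use the collision argument of privacy amplification \cite{BBCM}. Let $r=\lfloor\ell(\mu-2\epsilon)/\log p\rfloor$, and let $\Pi$ be a uniform $r\times\ell$ matrix over $\mathbb F_p$. Since $\mu\le\log p$, it has rank $r$ with probability tending to one as $\ell\to\infty$.

Condition on $\boldsymbol\Phi$. Call a value $\mathbf e\in\mathbb F_p^{\ell\times2}$ of $\mathbf E$ typical if its conditional probability is at most $e^{-2\ell(\mu-\epsilon)}$ and, for each $b\ne0$, that of $\{\mathbf Eb=\mathbf eb\}$ is at most $e^{-\ell(\mu-\epsilon)}$. By \eqref{ent} and the law of large numbers, the total mass $\zeta$ of typical values tends to one in mean.

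Restrict the conditional law of $\mathbf E$ to typical values, and let $Q_\Pi$ be its image under $\mathbf e\mapsto\Pi\mathbf e$. Two values whose difference has rank $j$ collide with probability $p^{-rj}$. A difference of rank one is annihilated by one of the $p+1$ directions $b$. Therefore the average of $\|Q_\Pi\|_2^2$ over $\Pi$ is at most
\begin{equation*}
\zeta^2p^{-2r}+(p+1)p^{-r}e^{-\ell(\mu-\epsilon)}+e^{-2\ell(\mu-\epsilon)}.
\end{equation*}
Let $Q_0$ be uniform on $\mathbb F_p^{r\times2}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\|Q_\Pi-\zeta Q_0\|_1^2\le p^{2r}\|Q_\Pi\|_2^2-\zeta^2,
\end{equation*}
and the right-hand side has average at most $(p+1)e^{-\ell\epsilon}+e^{-2\ell\epsilon}$. Averaging also over $\boldsymbol\Phi$, we find a fixed $\Pi$ of rank $r$ such that
\begin{equation}\label{flat}
V(p_{\Pi\mathbf E,\boldsymbol\Phi},\,Q_0\,p_{\boldsymbol\Phi})=o(1).
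\end{equation}

\textit{Encoding:} Let $U$ be uniform on $\mathbb F_p^r$. The users draw $\mathbf u_1$ and $\mathbf u_2$ uniformly, subject to $\Pi\mathbf u_1=U$ and $\Pi\mathbf u_2=0$. The receiver can compute $U+\Pi\mathbf E_0$, so
\begin{align*}
I(U;\mathbf Y)&\ge r\log p-\ell H(E_0)\\
&\ge\ell(\tfrac12\log\kappa-5\epsilon)-\log p .
\end{align*}
Given $(U,\mathbf E,\boldsymbol\Phi)$, the eavesdropper's two words are uniform among those with syndromes $(U+\Pi\mathbf E_1,\Pi\mathbf E_2)$. So $\bar{\mathbf Z}$ can be generated from these syndromes and $\boldsymbol\Phi$. By \eqref{flat} and Lemma~\ref{cont}, $I(U;\bar{\mathbf Z})=o(\ell)$. Fix a large $\ell$, take $L$ large in Lemma~\ref{fold}, and apply Lemma~\ref{code}. Letting $\epsilon\to0$ completes the proof of Theorem~\ref{rate}. \qed

\section{More antennas, memory and more users}

In this section $\mathcal G=\{G\}$ and all power limits are positive.

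\begin{theorem}\label{mimo}
Consider two users and any number of receive antennas.
\begin{itemize}
\item[(a)] If $F_t\T F_t\preceq G\T G$ for some $t\in\{0,1\}$, then $C_1=0$.
\item[(b)] If $C_1=0$, then $F_t\T F_t\preceq2G\T G$ for some $t\in\{0,1\}$.
\end{itemize}
The factor $2$ may be replaced by $1$ if $\rank G<\rank A_1+\rank A_2$, or if the channel is the real form of a complex channel with one receive antenna.

Statements (a) and (b) also hold when the gains are finite impulse responses and both observers see the complete convolution. The inequalities then refer to the frequency responses, with conjugate transposes and one $t$ for all frequencies.
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{conv}. Put $\psi_t(w)=\nu_G(w\T F_t)$. By \eqref{order}, $F_t\T F_t\preceq sG\T G$ if and only if $\psi_t\le s$ on the unit sphere. Suppose that $C_1=0$. The receiver may keep only $w\T Y$, so Theorem~\ref{main} gives
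\begin{equation}\label{min}
\min\{\psi_0(w),\psi_1(w)\}\le1\quad\text{for all unit }w .
\end{equation}
For a complex channel with one receive antenna, phase invariance makes each $\psi_t$ constant on the unit circle, which settles that case.

In general, $\psi_t$ is finite exactly on the subspace of those $w$ for which $w\T F_t$ lies in the row space of $G$. It is a positive semidefinite quadratic form there. If one of these two subspaces is proper, then by \eqref{min} the other function is at most one on a dense subset of the sphere. By lower semicontinuity it is at most one on the whole sphere, so (b) holds with factor $1$.

Otherwise the row space of $G$ contains the rows of $[A_1\ 0]$ and $[0\ A_2]$, and so $\rank G\ge\rank A_1+\rank A_2$. Suppose that both forms have largest eigenvalue above $2$. Choose corresponding unit eigenvectors with $w_0\T w_1\ge0$, and let $w$ be the unit vector along $w_0+w_1$. Then $(w\T w_t)^2\ge\frac12$, so $\psi_t(w)>1$ for both $t$. This contradicts \eqref{min}.

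For channels with memory, consider the matrices that map $\ell$ consecutive inputs to their complete convolutions. By Parseval's identity and the density of trigonometric polynomials, each frequency-domain inequality holds if and only if its matrix version holds for every $\ell$. So the proof of Lemma~\ref{conv} applies to the whole block and gives (a). If both inequalities in (b) fail, then they fail for a common $\ell$. Separating blocks of this length by silent guard intervals produces a memoryless channel, on which $C_1>0$ by what we have proved.
\end{proof}

\textit{Remark 4:} The value of $t$ cannot be chosen separately on each subcarrier. Take two subcarriers with $Y=X_1+X_2+N$. Let the eavesdropper see $(X_1,X_2)$ on the first and $(X_1+X_2,X_2)$ on the second, in standard noise. Each subcarrier alone has $C_1=C_2=0$. Together they have $C_1>0$, since $\psi_0(w)=\psi_1(w)=\frac32$ for $w=(1,1)\T/\sqrt2$.

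\begin{theorem}\label{many}
Consider $K$ users and a single-antenna receiver. If $\nu_G(c_t)\le1$ for some $t\in\{0,1\}^{K-1}$, then $C_1=0$. If $\nu_G(c_t)>1$ for all $t\in\{-1,0,1\}^{K-1}$, then $C_1>0$.

With $K$ part of the input, it is NP-hard to decide whether the secrecy capacity region is $\{0\}$. This holds even for single-antenna users with $Y=\sum_kX_k+N$ and $Z=X+W$, where $W$ is Gaussian with a given rational positive definite covariance.
\end{theorem}
\begin{proof}
For the first claim, repeat the proof of Lemma~\ref{conv}, drawing a fresh codeword for each user with $t_k=0$. For the second, pass to $G_\epsilon$ with $\epsilon$ small and apply Lemma~\ref{two}.

For the last claim we reduce from the subset sum problem \cite{Karp}. Given integers $s_1,\dots,s_K$, it asks whether $\sum_{k\ge2}t_ks_k=s_1$ for some $t\in\{0,1\}^{K-1}$. Put $\epsilon=1/(K+\max_ks_k^2)$ and $\beta=1-(K-1)\epsilon/4>0$. With independent standard Gaussians $\xi_0,\dots,\xi_K$, let
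\begin{align*}
W_k&=\sqrt\epsilon\,(\xi_k+s_k\xi_0),\qquad k\ge2,\\
W_1&=\sqrt\beta\,\xi_1-\sqrt\epsilon\,\Big(\tfrac12\sum_{k\ge2}\xi_k+s_1\xi_0\Big).
\end{align*}
The covariance is rational, positive definite and computable in polynomial time. For $k\ge2$ we have $\Var W_k\le1$, so $C_k=0$ by the first claim. Finally,
\begin{equation*}
\nu(c_t)=1+\epsilon\sum_{k\ge2}t_k(t_k-1)+\epsilon\Big(\sum_{k\ge2}t_ks_k-s_1\Big)^2 .
\end{equation*}
For $t\in\{-1,0,1\}^{K-1}$, this is at most one exactly when $t$ is binary and solves the instance. By the first two claims, the region is $\{0\}$ if and only if a solution exists.
\end{proof}

\section{Conclusion}

For the two-user Gaussian MAC-WT with a single-antenna receiver, two matrix inequalities decide whether a user can communicate secretly. Periodic signals succeed when the eavesdropper is noisier than the receiver at the jammer weights $-1$, $0$ and $1$. Pulses succeed when she is noisier at every weight in $[0,1]$. Convexity shows that no other case arises.

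The rates obtained near the boundary can be very small, and we have not optimized them. For general multi-antenna receivers and for channels with memory, a gap of 3~dB remains. For three or more users, we leave open the case in which the eavesdropper can synthesize a signed partial sum containing user~1, but no unsigned one.

\end{document}
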